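# Sharp approximation exponents for stochastically ordered multiple regression with smooth quantile functions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Normal mixtures with constant weights, constant variances and monotone means give conditional distributions that increase stochastically in each of $k$ predictors. The support lemma of Bornkamp, Ickstadt and Dunson bounds the uniform Kolmogorov error of such a mixture with $N$ components by $\epsilon+1/N$. We determine the optimal exponent of $N$ for ordered collections whose quantile functions are uniformly $s$-Hölder on $[0,1]$ with $s>1$, have slopes bounded away from zero, and are Lipschitz in the predictors with respect to the Hölder seminorm. Up to a power of $\log N$, the worst-case error is $N^{-\min(s,3)}$ for one predictor and $N^{-\min(s,2)}$ for two or more. The lower bounds allow arbitrary unequal weights and variances, and the limits 3 and 2 already apply to fixed polynomial examples. Without smoothness, the error tends to zero exactly when the distribution functions are uniformly equicontinuous, and the worst-case error over such collections equals $1/(2N)$.

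*Keywords*: Approximation rate; Density regression; Gaussian mixture; Kolmogorov distance; Saturation; Stochastic order.

## 1. INTRODUCTION

In dose–response studies it is often reasonable to assume that raising any exposure moves the whole response distribution in a known direction. A convenient way to impose this assumption is to mix normal regressions whose means are monotone in the exposures. Each component then carries an unknown multivariate function, so it matters how many components a given accuracy requires.

Bornkamp *and others* (2010) introduced this model for several predictors. Their Lemma 2.1 states that $N$ components approximate an ordered collection of continuous distributions to within $\epsilon+1/N$, uniformly in the response and the predictors. Wang and Dunson (2011) proved large support for a related ordered model. Support theorems for dependent Dirichlet processes without order constraints are given by Barrientos *and others* (2012) and Iturriaga *and others* (2024). Henzi *and others* (2021) estimate ordered distributions without using mixtures.

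Quantitative results are available when no order has to be preserved. Norets (2010) studied Kullback–Leibler approximation of conditional densities, including mixtures in which only the means vary. For a single density, Kruijer *and others* (2010) exploited arbitrary smoothness by correcting the mixing distribution, and Ma *and others* (2024) found how many components are needed to approximate a Gaussian location mixture. Applied separately at each predictor value, these higher-order constructions need not produce common weights or monotone means. We know of no published bound of smaller order than $1/N$ for the ordered model, and of no matching lower bound.

We show that, for quantile functions that are smooth, bounded below in slope and Lipschitz in the predictors, the exponent 1 improves to at most 3 for one predictor and at most 2 for several. Both values are attained up to logarithms. The limits arise from pairs of distribution functions that touch without crossing.

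Section 2 states the results and describes the construction. Section 3 applies the upper bound to unbounded responses, and Section 4 discusses what remains open. The longer proofs are in the supplementary material, which follows Section 4.

## 2. METHODOLOGY

### 2.1 *Ordered mixtures*

Let $\mathcal X=[0,1]^k$ carry the coordinatewise order. A collection $F=\{F_x:x\in\mathcal X\}$ of distribution functions is *ordered* if $F_x\ge F_{x'}$ whenever $x\le x'$. This is the restriction SO-$\mathcal X$ of Bornkamp *and others* (2010). Their mixtures have the form

$$G_x(y)=\sum_{h=1}^N\pi_h\,\Phi\Big(\frac{y-\mu_h(x)}{\sigma_h}\Big),\tag{2.1}$$

where $\Phi$ is the standard normal distribution function, $\pi_h\ge0$, $\sum_h\pi_h=1$, $\sigma_h>0$, and each $\mu_h:\mathcal X\to\mathbb R$ is nondecreasing. The *error* of $G$ is $\sup_{x,y}|G_x(y)-F_x(y)|$. Write $\mathcal E_N(F)$ for the infimum of the error over all mixtures (2.1).

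We first settle what is possible without smoothness. Put

$$\omega(F)=\lim_{t\downarrow0}\ \sup_{x,y}\{F_x(y+t)-F_x(y)\},$$

so that $\omega(F)=0$ means that the $F_x$ are uniformly equicontinuous.

**THEOREM 2.1 (Support)** Let $k,N\ge1$.

(i) Every ordered collection satisfies $\omega(F)/2\le\mathcal E_N(F)\le\omega(F)+1/(2N)$.

(ii) The supremum of $\mathcal E_N(F)$ over ordered collections with $\omega(F)=0$ equals $1/(2N)$. This remains true if $F_x(y)$ is required to be infinitely differentiable in $(x,y)$.

*Proof.* See Section A of the supplementary material. □

The upper bound uses the classical placement of atoms at midpoint quantiles. Part (i) also identifies the continuity that the original lemma needs. Joint continuity in $(x,y)$ suffices, because $\mathcal X$ is compact and its two extreme corners control all tails. Continuity of each $F_x$ alone does not suffice. If $F_x$ is uniform on $[x_1,2x_1]$ for $x_1>0$ and on $[-1,0]$ for $x_1=0$, then $\omega(F)=1$ and $\mathcal E_N(F)\ge1/2$ for every $N$.

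### 2.2 *Rates for smooth quantile functions*

By Theorem 2.1(ii), infinite differentiability alone does not improve the worst case. We therefore impose quantitative bounds on the quantile functions $Q_x:[0,1]\to\mathbb R$. For $s=\ell+\alpha$, with integer $\ell\ge1$ and $0<\alpha\le1$, let

$$|g|_s=\sum_{j=1}^{\ell}\sup_u|g^{(j)}(u)|+\sup_{u\ne v}\frac{|g^{(\ell)}(u)-g^{(\ell)}(v)|}{|u-v|^\alpha}.$$

On $[0,1]$ this seminorm is nondecreasing in $s$. Let $\mathcal F_k(s,L)$ consist of the ordered collections such that, for all $x,x'\in\mathcal X$,

$$Q_x'\ge1/L,\qquad |Q_x|_s\le L,\tag{2.2}$$

$$|Q_x-Q_{x'}|_s\le L\|x-x'\|_1.\tag{2.3}$$

Derivatives of $Q_x$ are always taken in the quantile level $u$.

**THEOREM 2.2 (Rates)** Let $s>1$ and $L\ge2$, and define

$$\rho=\begin{cases}\min(s,3),&k=1,\\ \min(s,2),&k\ge2.\end{cases}$$

There are $c,C>0$, depending only on $s$ and $L$, such that for all $N\ge2$,

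$$cN^{-\rho}\le\sup_{F\in\mathcal F_k(s,L)}\mathcal E_N(F)\le C\Big(\frac{\log^4N}{N}\Big)^{\rho}.$$

When $\rho\le2$, and hence whenever $k\ge2$, the upper bound holds without (2.3).

*Proof.* See Sections B and C of the supplementary material. □

For $s\ge3$, accuracy $\epsilon$ thus requires about $\epsilon^{-1/3}$ components with one predictor and $\epsilon^{-1/2}$ with several, in the worst case and ignoring logarithms. The original bound asks for about $\epsilon^{-1}$. The next result shows that the two limits apply to fixed targets, and that the loss for $k\ge2$ comes from the order constraint.

**THEOREM 2.3 (Saturation)**

(i) The quantile functions

$$Q_x(u)=u+\frac14\int_0^x(u+t-1)^2\,dt\qquad(k=1),\tag{2.4}$$

$$Q_x(u)=u+\frac{x_1(u+x_2-1)^2}{4}+\frac{x_2}{2}\qquad(k\ge2)\tag{2.5}$$

define collections in $\mathcal F_k(s,2)$ for every $s>1$. For an absolute constant $c>0$ and all $N\ge1$, they satisfy $\mathcal E_N(F)\ge cN^{-3}$ and $\mathcal E_N(F)\ge cN^{-2}$, respectively.

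(ii) Let $F\in\mathcal F_k(s,L)$, with $s>1$, $L\ge2$ and any $k$. If the means in (2.1) need not be monotone, the upper bound of Theorem 2.2 holds with exponent $\min(s,3)$. It also holds with this exponent for monotone means if, for some $\eta>0$, $Q_{x'}-Q_x\ge\eta\|x'-x\|_1$ whenever $x\le x'$. In that case $C$ may also depend on $\eta$.

*Proof.* See Section C of the supplementary material for (i) and Section B for (ii). □

### 2.3 *Construction*

We divide the quantile levels into dyadic cells and replace $Q_x$ on each cell by a Taylor polynomial of degree at most two. The resulting distribution is reproduced by $O(\log^4N)$ normal components whose weights and variances do not depend on $x$. Their means can fail to be monotone only where an increment $Q_{x'}-Q_x$ is small compared with its derivatives. We bisect cells until this defect is below the target accuracy and then remove it by a running supremum.

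Conversely, where two distribution functions touch quadratically, an accurate mixture must have a mean very near the point of contact. In (2.4) and (2.5) that point moves left as the predictor increases. A monotone mean cannot follow it, so each of a sequence of separated contacts requires a different component.

## 3. APPLICATION TO NORMAL TRANSFORMATION MODELS

Condition (2.2) gives each $F_x$ bounded support. The upper bound extends to smooth transformations of a normal variable, which include skewed and multimodal responses on the whole line.

**COROLLARY 3.1** Let $s>1$, $L\ge2$, and let $F_x$ be the law of $H_x(Z)$, where $Z$ is standard normal and $H_x(z)$ is nondecreasing in $x$. Suppose that the $H_x$ satisfy (2.2) and (2.3) on every interval of length one. Then, with $\rho$ as in Theorem 2.2, $\mathcal E_N(F)\le C(\log^5N/N)^\rho$ for $N\ge2$, where $C$ depends only on $s$ and $L$.

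*Proof.* It suffices to consider large $N$. Put $R=\lceil(6\log N)^{1/2}\rceil$, so that $\Pr(|Z|>R)\le N^{-3}$. Cut $[-R,R]$ into $2R^2$ intervals $[z_0,z_0+1/R]$. Conditionally on such an interval, $R(Z-z_0)$ has density proportional to $\exp\{-z_0t/R-t^2/(2R^2)\}$ on $[0,1]$. Since $|z_0|\le R$, its quantile function $g$ has slope bounded below and bounded derivatives of each order, uniformly in $z_0$ and $R$.

By the chain rule, the functions $u\mapsto RH_x\{z_0+g(u)/R\}$ define a member of $\mathcal F_k(s,L')$, with $L'$ depending only on $s$ and $L$. Rescaling the response does not change $\mathcal E_N$. Apply Theorem 2.2 to each conditional collection with $\lfloor N/(2R^2)\rfloor$ components. Mixing the results with the probabilities of the intervals given $|Z|\le R$ proves the claim. □

## 4. CONCLUSIONS

Under (2.2) and (2.3), the approximation exponent of the ordered normal mixture is determined for every $s>1$ and every number of predictors. For $s>2$ it falls when a second predictor is added, and it falls no further after that. The lower bound for (2.5) uses only $x_1\in\{0,1\}$, so one binary and one continuous predictor already limit the exponent to 2.

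Like the original support lemma, our upper bounds allow arbitrary monotone means. The lower bounds apply also to any subclass, including the ridge functions used for computation by Bornkamp *and others* (2010). We have not determined the optimal logarithmic factor, or the exponent for $k=1$ and $s>2$ when (2.3) is dropped. The results concern approximation and do not give posterior contraction rates.

## SUPPLEMENTARY MATERIAL

Throughout, $U$ is uniform on $[0,1]$ and $Z$ is standard normal, independent of all other variables. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $d$ for the Kolmogorov distance. Constants $C$ and $O(\cdot)$ terms depend only on $s$ and $L$ unless stated otherwise.

### A. *Proof of Theorem 2.1*

(i) Any mixture (2.1) is Lipschitz in $y$, uniformly in $x$. If its error is $\epsilon$, it follows that $\omega(F)\le2\epsilon$.

For the upper bound, take $\pi_h=1/N$ and $\mu_h(x)=\inf\{y:F_x(y)\ge(2h-1)/(2N)\}$, which is nondecreasing in $x$. The step function $N^{-1}\#\{h:\mu_h(x)\le y\}$ is within $1/(2N)$ of $F_x(y)$. Convolving both with $\phi_\sigma$ preserves this bound. By dominated convergence, $\limsup_{\sigma\downarrow0}\sup_{x,y}|F_x*\phi_\sigma(y)-F_x(y)|\le\omega(F)$.

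(ii) Let $\Psi$ be an infinitely differentiable distribution function of a law on $[0,1]$. For $0<\delta<1/4$, put

$$F_x(y)=(1-x_1)\Psi(y/\delta)+x_1\Psi\{(y-1)/\delta\}.$$

This collection is ordered and smooth, and $\omega(F)=0$. Let $G$ have error $\epsilon$, identify $t$ with $(t,0,\dots,0)$, and fix $h$.

Suppose $\sigma_h\ge\sqrt\delta$. Component $h$ gives mass at most $\sqrt\delta$ to $[0,\delta]$, whereas $G_0$ gives it mass at least $1-2\epsilon$. Hence $\pi_h(1-\sqrt\delta)\le2\epsilon$.

Suppose $\sigma_h<\sqrt\delta$, and put $\gamma=\Phi\{-1/(4\sqrt\delta)\}$. If $\mu_h(1)\le1/2$, then $F_1(3/4)=0$ gives $\pi_h(1-\gamma)\le\epsilon$. If $\mu_h(0)>1/2$, then $F_0(1/4)=1$ gives the same bound. Otherwise there are arbitrarily close $t<t'$ with $\mu_h(t)\le1/2<\mu_h(t')$. Every component contributes nonnegatively to $G_t(3/4)-G_{t'}(1/4)$, so

$$\pi_h(1-2\gamma)\le G_t(3/4)-G_{t'}(1/4)\le t'-t+2\epsilon.$$

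In all cases $\pi_h\{1-\max(\sqrt\delta,2\gamma)\}\le2\epsilon$. Sum over $h$ and let $\delta\downarrow0$. □

### B. *Upper bounds*

The first lemma is the standard local moment matching argument (Ghosal and van der Vaart, 2001; Zhang, 2009; Ma *and others*, 2024).

**LEMMA B.1** Let $\nu$ be a finite measure on a compact interval $J$ of length $l>0$, and let $m\ge1$. There is a measure $\tilde\nu$ on $J$, with the same mass and at most $m\lceil l\rceil$ atoms, such that every entire function $g$ satisfies

$$\Big|\int g\,d(\nu-\tilde\nu)\Big|\le4\cdot2^{-m}\nu(J)\sup\{|g(z)|:z\in\mathbb C,\ \operatorname{dist}(z,J)\le1\}.$$

*Proof.* Cut $J$ into $\lceil l\rceil$ pieces of length at most one. On each piece, Carathéodory's theorem gives $m$ atoms matching the moments of orders $0,\dots,m-1$. By Cauchy's estimate, the Taylor remainder of $g$ about the midpoint is at most $\sum_{j\ge m}2^{-j}$ times the displayed supremum. □

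For $0<\tau\le1/4$, put

$$\Lambda=\log(1/\tau),\qquad R=2\sqrt\Lambda,\qquad m=\lceil\log_2(R^4/\tau)\rceil=O(\Lambda).$$

Then $\Pr(|Z|>R)\le\tau^2$. We use Lemma B.1 with this $m$, together with the fact that $\Phi$ and $\phi$ are bounded on every horizontal strip of finite width in $\mathbb C$.

**LEMMA B.2** There is a random vector $(T,S)$, taking at most $C\Lambda^{5/2}$ values in $[0,1]\times(0,1/R]$, such that $d(U,T+SZ)\le C\tau$.

*Proof.* Let $r_j=2^{-j}$, $\sigma_j=r_j/(2R)$ and $j_1=\lceil\log_2(1/\tau)\rceil$. Let $\chi_1=0$, and let $\chi_j$ be the indicator of $[r_j,1-r_j]$ for $j\ge2$. Since $\sigma_{j-1}=2\sigma_j$, telescoping gives

$$\chi_{j_1}*\phi_{\sigma_{j_1}}=\sum_{j=2}^{j_1}q_j*\phi_{\sigma_j},\qquad q_j=\chi_j-\chi_{j-1}*\phi_{\sqrt3\sigma_j}.$$

The left side is within $C\tau$ of the uniform density in $L^1$.

On $A_j=[r_j,3r_j]\cup[1-3r_j,1-r_j]$ we have $\chi_j=1$, so $q_j\ge0$. Outside $A_j$ we have $\chi_j=\chi_{j-1}$, and the distance to any jump of $\chi_{j-1}$ is at least $r_j$. Therefore

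$$\int_{A_j^c}|q_j|\le4\int_{r_j}^\infty\Pr(\sqrt3\sigma_jZ>t)\,dt\le Cr_j\tau^2.$$

Let $\nu_j$ be the positive measure with density $q_j1_{A_j}$. Then $\sum_j\nu_j*\phi_{\sigma_j}$ is within $C\tau$ of the uniform density in $L^1$, and its mass is $1+O(\tau)$.

In units of $\sigma_j$, the set $A_j$ consists of at most two intervals of length $4R$. Lemma B.1 replaces $\nu_j$ by $O(Rm)$ atoms and changes $\int\Phi\{(y-t)/\sigma_j\}\,d\nu_j(t)$ by at most $C\tau\nu_j(A_j)$, uniformly in $y$. Attach the scale $\sigma_j$ to these atoms, sum over $j$, and normalize. □

The next lemma supplies one set of weights and variances for a whole family of quadratic quantile functions.

**LEMMA B.3** There is $K\ge1$, depending only on $L$, with the following property. For each $0<\tau\le1/4$ there are at most $C\Lambda^4$ probability weights $p_i$, scales $v_i\in(0,1/R]$, and functions $\xi_i$ of

$$b=(b_1,b_2)\in[1/L,L]\times[-1/(4L),1/(4L)]$$

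such that $|\xi_i|\le K$, $|\xi_i(b)-\xi_i(b')|\le K\|b-b'\|_1$, and

$$d\Big(b_1U+b_2U^2,\ \sum_ip_iN\{\xi_i(b),v_i^2\}\Big)\le C(\tau+b_2^2).$$

*Proof.* Apply Lemma B.1 to the law of $Z$ given $|Z|\le R$. This yields a variable $W$ with $O(\Lambda^{3/2})$ values, $|W|\le R$ and $EW^4\le C$. Put $v=1/(4L)$. For $\beta\in[1/(2L),2L]$, define

$$\lambda=(\beta^2-v^2)^{1/2}\ge v,\qquad\kappa(z)=(\beta^2z^2-v^2)/\lambda^2.$$

We claim that, for $|\gamma|\le1$,

$$d\big(\beta Z+\gamma Z^2,\ \lambda W+\gamma\kappa(W)+vZ\big)\le C(\tau+\gamma^2).\tag{B.1}$$

With $t=y/\beta$ and $\theta=\gamma/\beta$, we show that both distribution functions at $y$ equal

$$\Phi(t)-\theta t^2\phi(t)+O(\tau+\gamma^2),\tag{B.2}$$

uniformly in $y$.

For the first variable we may assume $\theta\ne0$. The map $z\mapsto z+\theta z^2$ is increasing on $|z|\le1/(4|\theta|)$, and $Z$ falls outside this interval with probability at most $16\theta^2$. If $|t|\le1/(8|\theta|)$, the equation $z+\theta z^2=t$ has a root in the interval. This root lies between $4t/5$ and $4t/3$ and equals $t-\theta t^2+O(\theta^2|t|^3)$. Taylor's formula for $\Phi$ gives (B.2), because the Gaussian factors absorb the powers of $t$. For larger $|t|$, the main terms of (B.2) are within $O(\theta^2)$ of 0 or 1, according to the sign of $t$. By monotonicity, so is the distribution function.

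For the second variable, Taylor's formula and $EW^4\le C$ give the distribution function as

$$E\,\Phi\{(y-\lambda W)/v\}-\gamma E\{\kappa(W)\phi_v(y-\lambda W)\}+O(\gamma^2).$$

Both integrands are entire in $W$ and bounded by $CR^2$ within distance one of $[-R,R]$, uniformly in $y$. By Lemma B.1 and the tail bound for $Z$, replacing $W$ by an independent standard normal $Z'$ costs $O(\tau)$. The first expectation then equals $\Phi(t)$. Given $\lambda Z'+vZ=y$, the variable $Z'$ has law $N(\lambda t/\beta,v^2/\beta^2)$, so $\kappa(Z')$ has conditional mean $t^2$. The second expectation therefore equals $t^2\phi(t)/\beta$. This proves (B.1).

Now let $\psi(u)=b_1u+b_2u^2$, and take $(T,S)$ from Lemma B.2, independent of $W$. Sublevel sets of $\psi$ are intervals or complements of intervals, so $d\{\psi(U),\psi(T+SZ)\}\le C\tau$. Moreover,

$$\psi(T+SZ)=\psi(T)+S(\beta Z+\gamma Z^2),\qquad\beta=b_1+2b_2T,\quad\gamma=b_2S.$$

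Applying (B.1) conditionally on $(T,S)$ shows that $\psi(U)$ is within $C(\tau+b_2^2)$ of

$$\{\psi(T)+\lambda SW+b_2S^2\kappa(W)\}+SvZ.$$

This is a normal mixture indexed by the values of $(T,S,W)$. Its weights and its scales $Sv$ do not depend on $b$. Since $T$, $S$ and $|SW|$ are at most one and $\lambda\ge v$, the term in braces and its derivatives in $b$ are bounded by a constant depending only on $L$. □

Fix this $K$ and let $1<s\le3$. For a dyadic cell $I=[a,a+w]\subset[0,1]$, define the *defect*

$$e_I(D)=\big[Kw|D'(a)|+Kw^2|D''(a)|-D(a)\big]_+,$$

omitting the term in $D''$ when $s\le2$. The defect is subadditive and positively homogeneous in $D$. Call $I$ *interior* if $[a-8Kw,a+8Kw]\subset[0,1]$. At most $16K+2$ cells of each length are not interior.

Part (i) below is a form of the classical inequality for nonnegative functions associated with Glaeser (1963); see also Ghisi and Gobbino (2013). Part (ii) is the summed version needed for one predictor.

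**LEMMA B.4** Let $D\ge0$ on $[0,1]$, with $|D|_s<\infty$.

(i) If $1<s\le2$, each interior cell of length $w$ satisfies $e_I(D)\le K^2w^s|D|_s$.

(ii) If $2<s\le3$, the sum of $e_I(D)$ over interior cells of length $w$ is at most $Cw^{s-1}|D|_s$.

*Proof.* We may assume $|D|_s=1$. Part (i) follows by expanding $D(a\pm Kw)\ge0$ about $a$.

For (ii), put $\alpha=s-2$. Expanding $D(a\pm2Kw)\ge0$ gives

$$2Kw|D'(a)|\le D(a)+2K^2w^2D''(a)+8K^3w^s,$$

and hence

$$e_I(D)\le\big[3K^2w^2\{D''(a)\}_++8K^3w^s-Kw|D'(a)|\big]_+.\tag{B.3}$$

Cells with $D''(a)\le16Kw^\alpha$ contribute $O(w^s)$ each, and $O(w^{s-1})$ together.

For any other cell with positive defect, (B.3) yields

$$e_I(D)\le4K^2w^2D''(a),\qquad|D'(a)|<4KwD''(a).$$

Hölder continuity gives $D''\ge D''(a)/2$ on $[a-8Kw,a+8Kw]$. Thus $D'$ has a zero $z$ in this interval, and $e_I(D)\le8K^2w^2D''(z)$. Each zero is assigned to at most $16K+1$ cells.

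Let $z_1<\dots<z_p$ be the assigned zeros, so $p\le1/w$. By Rolle's theorem, $D''$ vanishes between $z_i$ and $z_{i+1}$. Therefore $D''(z_i)\le(z_{i+1}-z_i)^\alpha$ for $i<p$, while $D''(z_p)\le1$. Concavity gives $\sum_iD''(z_i)\le1+p^{1-\alpha}\le2w^{\alpha-1}$. These cells thus contribute at most $Cw^{\alpha+1}=Cw^{s-1}$. □

*Proof of the upper bound in Theorem 2.2.* Steps 1 and 2 hold for every $k$ and $1<s\le3$, and use only (2.2) and the order. Let $\epsilon\le1/4$, put $\tau=\epsilon$, and let $w_0$ be the largest power of two not exceeding $\epsilon^{1/s}$. Take $\epsilon$ small enough that $w_0\le1/(2L^2)$.

*Step 1: a provisional mixture.* Consider any finite partition of $[0,1]$ into dyadic cells of length at most $w_0$. For $I=[a,a+w]$, put

$$b(x)=\big(Q_x'(a),\ wQ_x''(a)/2\big),$$

with second coordinate zero if $s\le2$. This point lies in the rectangle of Lemma B.3. Give component $(I,i)$ the weight $wp_i$, standard deviation $wv_i$, and mean

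$$\tilde\mu_{I,i}(x)=Q_x(a)+w\xi_i\{b(x)\}.$$

Call the resulting mixture $\tilde G$.

The distribution $F_x$ is the mixture, with weights $w$, of the laws of $Q_x(a+wU)$. The variable $V=\{Q_x(a+wU)-Q_x(a)\}/w$ lies in $[0,L]$, has density at most $L$, and differs from $b_1U+b_2U^2$ by at most $Lw^{s-1}$. Hence $d(V,b_1U+b_2U^2)\le L^2w^{s-1}$. Also $b_2^2\le Cw^2\le Cw^{s-1}$. By Lemma B.3, cell $I$ contributes at most $C(w\epsilon+w^s)$ to $|\tilde G_x(y)-F_x(y)|$.

If $|y-Q_x(a)|>(K+L)w$, its contribution is at most $w\Pr(|Z|>R)\le w\epsilon$, because $|\xi_i|\le K$ and $v_i\le1/R$. Since $Q_x'\ge1/L$, this condition fails for at most $2L(K+L)+1$ cells of each length. Summing over cells gives

$$\sup_{x,y}|\tilde G_x(y)-F_x(y)|\le C\epsilon+C\sum_{j\ge0}(2^{-j}w_0)^s\le C\epsilon.\tag{B.4}$$

*Step 2: monotone means.* Put $e(I)=\sup_{x\le x'}e_I(Q_{x'}-Q_x)$ and $C_0=2LK^2$. Suppose that every cell of the partition satisfies

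$$e(I)\le C_0\epsilon.\tag{B.5}$$

The Lipschitz property of $\xi_i$ gives $\tilde\mu_{I,i}(x')-\tilde\mu_{I,i}(x)\ge-e(I)$ for $x\le x'$. Hence the nondecreasing function

$$\mu_{I,i}(x)=\sup_{z\le x}\tilde\mu_{I,i}(z)$$

satisfies $0\le\mu_{I,i}-\tilde\mu_{I,i}\le C_0\epsilon$. The mixture $G$ with these means has the form (2.1), and $\tilde G_x(y-C_0\epsilon)\le G_x(y)\le\tilde G_x(y)$. Since $F_x$ is $L$-Lipschitz, (B.4) shows that $G$ has error at most $C\epsilon$.

*Step 3: the partition.* Replace $s$ by $\rho$, which only enlarges the class. Start with the cells of length $w_0$ and repeatedly bisect every cell that violates (B.5), in the manner of Birman and Solomjak (1967). Since $|Q_{x'}-Q_x|_s\le2L$, we always have $e(I)\le2KLw$. No cell of length at most $\epsilon$ is bisected, so the process stops, and only $O\{\log(1/\epsilon)\}$ noninterior cells are bisected.

If $s\le2$, Lemma B.4(i) shows that no interior cell is bisected. This case does not use (2.3).

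If $s>2$, then $k=1$. Fix $w$. For each of the $n_w$ interior cells of length $w$ that violate (B.5), choose a pair $x_I\le x_I'$ witnessing the violation. List all these points as $t_1<\dots<t_q$. Subadditivity, Lemma B.4(ii) and (2.3) give

$$n_wC_0\epsilon\le\sum_{j<q}\sum_Ie_I(Q_{t_{j+1}}-Q_{t_j})\le Cw^{s-1}\sum_{j<q}(t_{j+1}-t_j)\le Cw^{s-1}.$$

Summing over dyadic $w\le w_0$ bounds the number of interior bisections by $Cw_0^{s-1}/\epsilon\le C\epsilon^{-1/s}$.

In both cases the final partition has $O(\epsilon^{-1/s})$ cells, so $G$ has at most $C\epsilon^{-1/s}\log^4(1/\epsilon)$ components. For large $N$, take $\epsilon=(C_1\log^4N/N)^s$, with $C_1$ large enough that this count is at most $N$. The remaining values of $N$ are covered by enlarging $C$. □

*Proof of Theorem 2.3(ii).* Replace $s$ by $\min(s,3)$ and use the partition into cells of length $w_0$. For unrestricted means, Step 1 suffices. Under the strict order condition, (2.3) gives

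$$e_I(Q_{x'}-Q_x)\le(KLw_0-\eta)_+\|x'-x\|_1,$$

which vanishes for small $\epsilon$. Step 2 then applies. Choose $\epsilon$ as in Step 3. □

### C. *Lower bounds*

The following lemma locates a component near a point of contact, without any assumption on the weights or variances.

**LEMMA C.1** There is an absolute constant $A\ge1$ with the following property. Let $F$ be ordered, let $p\le q$ in $\mathcal X$, and suppose that $Q_p$ and $Q_q$ have slopes in $[1/2,2]$. Put $D=Q_q-Q_p$. Suppose that $u_0\in[1/4,3/4]$, $0<r\le1/4$ and $0<\delta\le1/2$ satisfy

$$D(u_0)\le\frac{\delta}{100},\qquad D(u_0+r)\ge\delta,\qquad D(u)\le10\delta\Big(1+\frac{|u-u_0|}{r}\Big)^2\quad(0\le u\le1).\tag{C.1}$$

If a mixture (2.1) has error at most $\delta/100$, then $|\mu_h(p)-Q_p(u_0)|\le Ar$ for some $h$.

*Proof.* Put $y_0=Q_p(u_0)$ and $y_1=Q_p(u_0+r)$, so $r/2\le y_1-y_0\le2r$. Since $F_q$ is 2-Lipschitz,

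$$F_p(y)-F_q(y)\le2D\{F_p(y)\}$$

on the support of $F_p$, and by monotonicity for all $y$. Also $Q_q(u_0+r-\delta/2)\ge y_1$, so $F_p(y_1)-F_q(y_1)\ge\delta/2$.

Change the response scale affinely so that $y_0=0$ and $y_1=1$. Then $|F_p(y)-u_0|\le4r|y|$, and $\Delta=G_p-G_q$ satisfies

$$\Delta(0)\le0.04\delta,\qquad\Delta(1)\ge0.48\delta,\qquad\Delta(y)\le321\delta(1+|y|)^2.$$

Define the linear functional

$$\mathcal Lg=g(1)-3g(0)-\frac1{2000}\int_{\mathbb R}\frac{g(y)}{(1+|y|)^4}\,dy.$$

Then $\mathcal L\Delta\ge(0.48-0.12-0.321)\delta>0$. Now

$$\Delta=\sum_h\pi_hg_h,\qquad g_h(y)=\int_{\mu_h(p)}^{\mu_h(q)}\phi_{\sigma_h}(y-z)\,dz\ge0,$$

so $\mathcal Lg_h>0$ for some $h$. For this $h$ write $g=g_h$, $\mu=\mu_h(p)$, $\mu'=\mu_h(q)$ and $\sigma=\sigma_h$.

Suppose $\mu\le-1$. If $\mu'\le1/2$, comparing integrands gives $g(1)\le g(0)$. If $\mu'>1/2$, then

$$g(1)\le g(0)+\int_{\mu-1}^{\mu}\phi_\sigma\le g(0)+\int_\mu^{\mu+1}\phi_\sigma\le2g(0).$$

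Both cases contradict $\mathcal Lg>0$. Hence $\mu>-1$.

Next let $z\ge4$. If $\sigma^2\ge z$, then $\phi_\sigma(1-z)\le e\,\phi_\sigma(-z)$. If $\sigma^2<z$, then, because $te^{-t^2/8}$ decreases for $t\ge2$,

$$\phi_\sigma(1-z)\le\sigma^{-1}e^{-z^2/(8\sigma^2)}\le e^{-z/8}.$$

In the latter case, integrating over $|y-z|\le\sigma$ also gives

$$\int\frac{\phi_\sigma(y-z)}{(1+|y|)^4}\,dy\ge\frac1{2(3z)^4}.$$

Thus there is an absolute $A_0\ge4$ such that $\mathcal L\phi_\sigma(\cdot-z)\le0$ for all $z\ge A_0$ and all $\sigma>0$. If $\mu\ge A_0$, integration over $z\in[\mu,\mu']$ would give $\mathcal Lg\le0$. Therefore $-1<\mu<A_0$, which proves the lemma on the original scale with $A=2A_0$. □

In both remaining proofs, put $M=4N$, $r=1/(8AM)$ and $t_j=j/M$ for $j=N,\dots,3N$.

*Proof of Theorem 2.3(i).* Both (2.4) and (2.5) are nondecreasing in each predictor and quadratic in $u$, with $1/2\le Q_x'\le3/2$ and $|Q_x''|\le1/2$. Their partial derivatives in the predictors have seminorm $|\cdot|_s$ at most one. Hence they belong to $\mathcal F_k(s,2)$ for every $s>1$.

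Take $u_0=1-t_j$. For (2.4), use $p_j=t_j$ and $q_j=t_j+r/10$. Then

$$D(u)=\frac14\int_0^{r/10}(u-u_0+t)^2\,dt.$$

Condition (C.1) holds with $\delta=r^3/40$, since $D(u_0)=\delta/300$, $D(u_0+r)\ge\delta$ and $D(u)\le\delta(1+|u-u_0|/r)^2$. The contact point is $y_j=Q_{p_j}(u_0)=1-t_j+t_j^3/12$.

For (2.5), use $p_j=(0,t_j,0,\dots,0)$ and $q_j=(1,t_j,0,\dots,0)$. Then $D(u)=(u-u_0)^2/4$, and (C.1) holds with $\delta=r^2/4$. Here $y_j=1-t_j/2$.

In both cases, $i<j$ implies $p_i\le p_j$ and $y_i-y_j\ge1/(2M)>2Ar$. Suppose that an $N$-component mixture has error at most $\delta/100$. Lemma C.1 assigns to each of the $2N+1$ indices $j$ a component $h$ with $|\mu_h(p_j)-y_j|\le Ar$. Two indices $i<j$ receive the same component, and then

$$\mu_h(p_j)\le y_j+Ar<y_i-Ar\le\mu_h(p_i).$$

This contradicts monotonicity. Hence $\mathcal E_N(F)\ge\delta/100$, which is a constant multiple of $N^{-3}$ for (2.4) and of $N^{-2}$ for (2.5). □

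*Proof of the lower bound in Theorem 2.2.* Theorem 2.3(i) covers $\rho<s$. It remains to prove a bound $cN^{-s}$. Put

$$Q_x(u)=u+x_1D(u),\qquad D(u)=\theta M^{-s}\sin^2(\pi Mu),$$

where $\theta\in(0,1/2]$ depends only on $s$ and is small enough that $|D|_s\le1/2$ for all $M$. This collection belongs to $\mathcal F_k(s,2)$ and has slopes in $[1/2,3/2]$.

Take $p=0$, $q=(1,0,\dots,0)$ and $u_0=t_j$. The inequalities $|\sin t|\le|t|$ for all $t$, and $\sin t\ge2t/\pi$ on $[0,\pi/2]$, show that (C.1) holds with

$$\delta=\theta M^{-s}\sin^2\{\pi/(8A)\}.$$

If a mixture had error at most $\delta/100$, each of the $2N+1$ disjoint intervals $[t_j-Ar,t_j+Ar]$ would contain one of the $N$ numbers $\mu_h(0)$. This is impossible, so $\mathcal E_N(F)\ge\delta/100\ge cN^{-s}$. □
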